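# Additive Kharitonov Theorems for the Robust Performance of Interval Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of identical copies of a strictly proper real interval plant, coupled through a constant matrix. Suppose that the matrix is normal and that every copy is disturbed and observed with unit weight. Then the risk-sensitive (entropy) cost of any member of the family, and likewise its squared $H_2$ norm, is at most the sum of the costs of the sixteen Kharitonov networks. This holds for every plant order and every number of copies. When the sum is finite, the exact worst case is attained at a corner of the coefficient box. For an arbitrary coupling matrix, the same inequality holds for the number of unstable characteristic roots and, in the stable case, for the squared Hilbert–Schmidt–Hankel norm. For the squared $H_2$ norm of a unity feedback loop, twelve terms suffice. This is optimal among test sets fixed in advance: from order eight on, eleven plants give no bound at all, and any fixed factor below twelve requires a number of plants exponential in the order.

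**Keywords:** Interval Plants, Kharitonov's Theorem, Robust Performance, $H_2$ Norm, Risk-Sensitive Cost, Root Distribution, Networks, Test Sets.

## 1 Introduction

Kharitonov's theorem [1] decides the Hurwitz stability of a real interval polynomial from four of its members, whatever its degree. Similar tests exist for feedback systems. The largest $H_\infty$ norm of a stable interval plant occurs at one of sixteen Kharitonov plants [2], and the same plants decide stability under any constant complex gain [3]. Wang [4] treated homogeneous forms in two interval polynomials, which arise when several copies of one plant are interconnected; see also [5] on nested families. Wang also showed that twelve of the sixteen plants determine the worst $H_\infty$ norm of the sensitivity function.

These results all rest on keeping roots out of a half plane. Variances and other quadratic costs are integrals over frequency, and less is known about them. The closest earlier result is due to Schwarz, Dasgupta and Nagpal [6]: for interval denominators and multiaffinely coupled numerators, the largest $H_2$ norm occurs at a corner of the coefficient box. However, there are exponentially many corners, and the worst one need not be a Kharitonov plant. Multiplier methods [7] give computable upper bounds. We know of no earlier test for these costs whose size and accuracy are both independent of the order.

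In this paper we prove that several measures of instability and performance satisfy
$$\text{value at any member}\ \le\ \text{sum of the values at the Kharitonov members}.$$
Theorem 1 proves this for the number of unstable roots, and so contains Kharitonov's theorem. Theorem 2, the main result, proves it for the risk-sensitive and $H_2$ costs of networks with a constant normal coupling matrix. It also extends the corner theorem of [6] to the risk-sensitive cost of these networks. Theorem 3 treats arbitrary constant interconnections in the Hilbert–Schmidt–Hankel norm. Theorems 4 and 5 show that Wang's twelve plants control the $H_2$ norm of a unity feedback loop, and that no fixed test set of subexponential size is asymptotically more accurate.

## 2 Main Results

For a nonzero complex polynomial $p$, let $\nu(p)$ be the number of its roots in $\operatorname{Re}s\ge0$, counted with multiplicity. Thus $p$ is Hurwitz exactly when $\nu(p)=0$. Fix $n\ge1$ and consider the real interval families
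$$K_f=\Big\{\sum_{i=0}^{n}a_is^i:\ a_i\in[a_i^-,a_i^+]\Big\},\qquad K_g=\Big\{\sum_{i=0}^{n-1}b_is^i:\ b_i\in[b_i^-,b_i^+]\Big\},$$
where $0\notin[a_n^-,a_n^+]$. Intervals may reduce to points. Split $f=f^e+f^o$ into its even and odd terms, and put
$$f_1^e=a_0^-+a_2^+s^2+a_4^-s^4+\cdots,\qquad f_2^e=a_0^++a_2^-s^2+a_4^+s^4+\cdots,$$
$$f_1^o=a_1^-s+a_3^+s^3+a_5^-s^5+\cdots,\qquad f_2^o=a_1^+s+a_3^-s^3+a_5^+s^5+\cdots.$$
The Kharitonov polynomials are $f_{ik}=f_i^e+f_k^o$, and $g_{ik}$ is defined in the same way. For $\sigma=(i_1k_1i_2k_2)\in V_{16}=\{1,2\}^4$, write $g_\sigma=g_{i_1k_1}$ and $f_\sigma=f_{i_2k_2}$.

**Lemma 1** [8]. For $f\in K_f$ and $s=j\omega$ with $\omega$ real,
$$f_1^e\le f^e\le f_2^e,\qquad f_1^o/s\le f^o/s\le f_2^o/s.$$
The same holds for $g\in K_g$.

Call a polynomial *axis-real* if it is real on the imaginary axis. For axis-real polynomials, say that $\xi_0$ is *between* $\xi_1$ and $\xi_2$ if $\xi_0(j\omega)$ lies in the closed interval with endpoints $\xi_1(j\omega)$, $\xi_2(j\omega)$ for every real $\omega$. We call $f^e$, $f^o/j$, $g^e$, $g^o/j$ the four *parts* of the plant. By Lemma 1, each part is between its two extremes.

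**Lemma 2.** Let $\xi_0$ be between $\xi_1$ and $\xi_2$, let $p$ be a complex polynomial, and let $\lambda\in\mathbf C$. If the three polynomials $p_i=p+\lambda\xi_i$ have degree $n$, then
$$\nu(p_0)\le\nu(p_1)+\nu(p_2).$$

Proof: The case $\lambda=0$ is trivial, so we divide by $\lambda$ and assume $\lambda=1$. Then $p_i(j\omega)=A_i(\omega)+jB(\omega)$ with real polynomials $A_i$, $B$, and $B$ does not depend on $i$.

Adding to $p$ a sufficiently small polynomial of degree at most $n$ cannot increase $\nu(p_1)$ or $\nu(p_2)$. First add $p_0(s-\varepsilon)-p_0(s)$ with $\varepsilon>0$ small. This preserves $\nu(p_0)$ and removes the imaginary roots of $p_0$. After a second small perturbation, $B$ has degree $n$ and simple zeros, none shared with any $A_i$. Let $\omega_1,\dots,\omega_d$ be its real zeros.

We now use the classical Cauchy index count [9]. Along the real line, $\arg p_i(j\omega)$ changes by $\pi(n-2\nu(p_i))$. Its cotangent $A_i/B$ has the same finite limit at both ends. Hence the change also equals $\pi\sum_k\operatorname{sgn}(A_i(\omega_k)B'(\omega_k))$, and
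$$\nu(p_i)=\tfrac12(n-d)+\#\{k:\ A_i(\omega_k)B'(\omega_k)<0\}.$$
Every $k$ counted for $i=0$ is counted for $i=1$ or $i=2$. Since $n-d\ge0$, the lemma follows. ∎

Consider $m$ copies of the plant $P=g/f$, connected by $y=Pu$, $u=d-Ly$, where $L$ is a constant $m\times m$ matrix with eigenvalues $z_1,\dots,z_m$. The transfer matrix from the disturbance $d$ to $y$, and the characteristic polynomial, are
$$T=g\,(fI+gL)^{-1},\qquad \chi(f,g)=\det(fI+gL)=\prod_{k=1}^m(f+z_kg).\tag{1}$$
The network is *stable* if $\chi$ is Hurwitz. The choice $L=0$ gives the open loop, and $L=1$ gives unity feedback.

**Theorem 1.** For all $f\in K_f$, $g\in K_g$ and every complex matrix $L$,
$$\nu(f)\le\sum_{i,k=1}^2\nu(f_{ik}),\qquad \nu(\chi(f,g))\le\sum_{\sigma\in V_{16}}\nu(\chi(f_\sigma,g_\sigma)).$$

Proof: Apply Lemma 2 to $f+zg$ four times, with $\lambda=1,\,j,\,z,\,jz$. Each application replaces one part by its two extremes and stays inside the family. This gives
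$$\nu(f+zg)\le\sum_{\sigma\in V_{16}}\nu(f_\sigma+zg_\sigma),\qquad z\in\mathbf C.\tag{2}$$
Now sum over $z=z_1,\dots,z_m$. For $f$ alone, only the first two applications are needed. ∎

Remark. When the right sides vanish, we recover the stability tests of [1, 3, 4] for these families. Root distribution in interval families is also studied in [10]. Theorem 1 does not require that distribution to be constant.

For a stable network with $\|T\|_\infty<\gamma<\infty$, define
$$I_\gamma(f,g)=-\frac{\gamma^2}{2\pi}\int_{\mathbf R}\ln\det\big(I-\gamma^{-2}T(j\omega)^*T(j\omega)\big)\,d\omega .$$
This is the entropy cost of $H_\infty$ control. Up to normalization, it is the steady-state risk-sensitive cost under white noise [11, 12]. Its limit as $\gamma\to\infty$ is $I_\infty(f,g)=\|T\|_2^2$. We set $I_\gamma=+\infty$ if the network is unstable or $\|T\|_\infty\ge\gamma$.

The integrand is not convex in the plant, because resonances move with the coefficients. The next identity transfers the integral to a set of frequencies that does not move. It is of the Bernstein–Szegő type known from orthogonal polynomials on several intervals [13], and we prove the form that we need.

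**Lemma 3.** Let $p$ be a complex Hurwitz polynomial of degree $n$, and write $p(j\omega)=A(\omega)+jB(\omega)$ with $A,B$ real. Let $w$ be a real polynomial such that $w$ and $A^2+B^2-w$ are both at least $\varepsilon(1+\omega^2)^n$ on $\mathbf R$, for some $\varepsilon>0$. On $E=\{\omega\in\mathbf R:w>B^2\}$ put $r=\sqrt{w-B^2}$. Then every real polynomial $q$ of degree at most $2n-2$ satisfies
$$\int_{\mathbf R}\frac{q\,d\omega}{A^2+B^2-w}=\int_E\frac{q\,|A|\,d\omega}{r\,(A^2-r^2)}.\tag{3}$$

Proof: After changing the sign of $B$, all zeros of $F=A+jB$ lie in $\operatorname{Im}\omega<0$. On $\mathbf R$, the argument of $F$ then has negative derivative and total change $-n\pi$.

If $\deg A=n$, it follows that $A$ has a real zero $a$. Substitute $\omega=a-1/x$, and multiply $A,B$ by $x^n$, $w$ by $x^{2n}$, and $q$ by $x^{2n-2}$. This preserves the hypotheses (with a new $\varepsilon$) and both sides of (3). We may therefore assume $\deg A<n=\deg B$.

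Now $B$ has $n$ simple real zeros $\omega_1<\dots<\omega_n$, separated by zeros of $A$, and $A(\omega_k)B'(\omega_k)<0$. For $0<\tau\le1$, the polynomial $R_\tau=B^2-\tau w$ has degree $2n$ and positive leading coefficient. It is negative at each $\omega_k$ and positive at the zeros of $A$. Hence it has $2n$ simple real zeros $l_k<\omega_k<l_k'$. These depend continuously on $\tau$, and $l_k,l_k'\to\omega_k$ as $\tau\to0$. On $\operatorname{Im}\omega\ge0$ define
$$\rho_\tau(\omega)=c_\tau\prod_{k=1}^n\sqrt{\omega-l_k}\,\sqrt{\omega-l_k'}$$
with principal square roots. Here $c_\tau$ has the sign of the leading coefficient of $B$, and $\rho_\tau^2=R_\tau$. In particular $\rho_0=B$.

The function $A+j\rho_\tau$ has no real zero, because
$$(A+j\rho_\tau)(A-j\rho_\tau)=A^2+B^2-\tau w>0 .$$
At infinity it is asymptotic to $jc_\tau\omega^n$, uniformly in $\tau\in[0,1]$. By the argument principle, its number of zeros in the upper half plane does not depend on $\tau$. That number is zero for $\tau=0$.

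Put $\rho=\rho_1$ and
$$H=\frac{q}{\rho\,(A+j\rho)}.$$
This function is analytic in the upper half plane and is $O(|\omega|^{-2})$ at infinity. Its only boundary singularities are of inverse square root type. Hence $\int_{\mathbf R}H\,d\omega=0$.

Outside the closure of $E$, the function $\rho$ is real, so $\operatorname{Im}H=-q/(A^2+B^2-w)$. On the component $(l_k,l_k')$ of $E$ we have $A^2>r^2$, so $A$ keeps the sign of $A(\omega_k)$. There $\rho=jr\operatorname{sgn}B'(\omega_k)=-jr\operatorname{sgn}A$, and so $H=jq/(r(|A|+r))$. Therefore
$$\int_{\mathbf R\setminus E}\frac{q\,d\omega}{A^2+B^2-w}=\int_E\frac{q\,d\omega}{r(|A|+r)}.$$
Adding $\int_Eq\,d\omega/(A^2-r^2)$ to both sides gives (3). ∎

**Lemma 4.** Let $X$ be a compact convex set of axis-real polynomials of degree at most $n$. Let $p,h$ be complex polynomials, $\lambda,\mu\in\mathbf C$ and $t\ge0$, and put $p_\xi=p+\lambda\xi$, $h_\xi=h+\mu\xi$. Suppose that for every $\xi\in X$, the polynomial $p_\xi$ is Hurwitz of degree $n$, $\deg h_\xi<n$, and $t|h_\xi|^2<|p_\xi|^2$ on the imaginary axis. Then
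$$J(\xi)=\int_{\mathbf R}\frac{|h_\xi(j\omega)|^2\,d\omega}{|p_\xi(j\omega)|^2-t|h_\xi(j\omega)|^2}$$
is convex on $X$. Moreover, $J(\xi_0)\le J(\xi_1)+J(\xi_2)$ whenever $\xi_0,\xi_1,\xi_2\in X$ and $\xi_0$ is between $\xi_1$ and $\xi_2$.

Proof: Both conclusions hold for any functional $\int\phi_\omega(\xi(j\omega))\,d\omega$ in which each $\phi_\omega$ is nonnegative and convex on the interval $\{\xi(j\omega):\xi\in X\}$. Both pass to pointwise limits. We show that $J$ is such a functional or such a limit.

Let $q_\xi$ and $Q_\xi$ be the numerator and denominator of the integrand. At fixed $\omega$, they are polynomials of degree at most two in the real number $x=\xi(j\omega)$. The coefficient of $x^2$ in $Q_\xi$ is $\kappa=|\lambda|^2-t|\mu|^2$.

If $\kappa\le0$, then $Q_\xi$ is positive and concave in $x$. The function $|u|^2/y$ is jointly convex and nonincreasing in $y>0$, so the integrand itself is convex in $x$.

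Suppose $\kappa>0$, and put
$$\tilde p_\xi=\kappa^{-1/2}(\bar\lambda p_\xi-t\bar\mu h_\xi).$$
On the imaginary axis $|t\bar\mu h_\xi|<|\lambda p_\xi|$. By Rouché's theorem, $\tilde p_\xi$ is Hurwitz of degree $n$. It equals $\sqrt\kappa\,\xi$ plus a fixed polynomial, so $\tilde p_\xi(j\omega)=A_\xi+jB$ with $B$ independent of $\xi$. Expanding the squares gives
$$Q_\xi=A_\xi^2+B^2-w_0,\qquad w_0=\frac t\kappa\,|\mu p(j\omega)-\lambda h(j\omega)|^2 .$$
Thus $w_0\ge0$ is also independent of $\xi$.

By compactness, $Q_\xi\ge c(1+\omega^2)^n$ for some $c>0$ and all $\xi\in X$. For $0<\varepsilon<c$, apply Lemma 3 with $w=w_0+\varepsilon(1+\omega^2)^n$:
$$\int_{\mathbf R}\frac{q_\xi\,d\omega}{Q_\xi-\varepsilon(1+\omega^2)^n}=\int_E\frac{q_\xi|A_\xi|\,d\omega}{r(A_\xi^2-r^2)}.\tag{4}$$
Neither $E$ nor $r$ depends on $\xi$. Fix $\omega\in E$. Since $A_\xi^2>r^2$ on the convex set $X$, the sign of $A_\xi(\omega)$ is constant, and $y=|A_\xi(\omega)|$ is an affine function of $x$ with slope $\pm\sqrt\kappa$. Hence $q_\xi(\omega)=\hat q(y)$, where $\hat q$ has degree at most two and is nonnegative on all of $\mathbf R$. The function
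$$\frac{y\,\hat q(y)}{y^2-r^2}=(\text{affine in }y)+\frac{\hat q(r)}{2(y-r)}+\frac{\hat q(-r)}{2(y+r)}$$
is nonnegative and convex for $y>r$. So the right side of (4) has the required form. As $\varepsilon\to0$, the left side tends to $J(\xi)$. ∎

**Theorem 2.** Let $L$ be normal and $0<\gamma\le\infty$. Then, for all $f\in K_f$ and $g\in K_g$,
$$I_\gamma(f,g)\le\sum_{\sigma\in V_{16}}I_\gamma(f_\sigma,g_\sigma).\tag{5}$$
If the right side is finite, then $I_\gamma$ is convex in each of the four parts separately, and its maximum is attained at a corner of the coefficient box.

Proof: Assume that the right side is finite. Since $L$ is normal, the singular values of $T(j\omega)$ are the numbers $|g/(f+z_kg)|(j\omega)$.

We claim that $I_\gamma(f,g)<\infty$ if and only if $f+zg$ is Hurwitz for all $z$ in the closed discs $|z-z_k|\le1/\gamma$. Necessity follows from Rouché's theorem. For sufficiency, take $\gamma<\infty$ and suppose $|g|\ge\gamma|f+z_kg|>0$ at some point $j\omega$. Then $z=-f(j\omega)/g(j\omega)$ lies in the $k$-th disc and gives an imaginary root, a contradiction. Since $T$ is strictly proper, $\|T\|_\infty<\gamma$.

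By (2), the cost is therefore finite on the whole family. For $\gamma<\infty$,
$$I_\gamma(f,g)=\frac{\gamma^2}{2\pi}\sum_{k=1}^m\int_0^{\gamma^{-2}}\!\!\int_{\mathbf R}\frac{|g|^2}{|f+z_kg|^2-t|g|^2}\,d\omega\,dt .$$
For $\gamma=\infty$, the average over $t$ is replaced by the value at $t=0$. When one part varies, each inner integral satisfies Lemma 4, with
$$(\lambda,\mu)=(1,0),\quad(j,0),\quad(z_k,1),\quad(jz_k,j)$$
for $f^e$, $f^o/j$, $g^e$, $g^o/j$ respectively. This proves separate convexity, and maximizing over one part at a time leads to a corner. Replacing the four parts in turn by their extremes proves (5). ∎

Remark. The worst-case cost lies between the largest of sixteen numbers and their sum. If a part is certain, its step can be omitted, which halves the number of terms. For a single loop with $\gamma=\infty$, the corner statement is essentially that of [6].

**Example 1.** Let $L=0$, $g=1$ and $f=s^3+a_2s^2+4s+a_0$, with $a_0,a_2\in[1,2]$. Then
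$$\|T\|_2^2=\frac{a_2}{2a_0(4a_2-a_0)} .$$
The two distinct Kharitonov plants give $1/7$ and $1/8$. The worst case is $1/6$, at $a_0=a_2=1$. Thus the sum in (5) cannot be replaced by a maximum.

## 3 Extension to Arbitrary Interconnections

Now let $L$ be any matrix, and allow constant input and output matrices:
$$T=C_1\,g(fI+gL)^{-1}C_2 .\tag{6}$$
This includes series and parallel connections and directed networks. For stable $T$ with impulse response $h$, the squared Hilbert–Schmidt–Hankel norm is
$$\|T\|_{HS}^2=\int_0^\infty t\,\|h(t)\|_F^2\,dt,$$
where $\|\cdot\|_F$ is the Frobenius norm. It equals the sum of the squared Hankel singular values. Write $T_\sigma$ for (6) at $(f_\sigma,g_\sigma)$.

**Theorem 3.** If the sixteen Kharitonov networks are stable, then every network in the family is stable and
$$\|T\|_{HS}^2\le\sum_{\sigma\in V_{16}}\|T_\sigma\|_{HS}^2 .$$

Proof: Stability follows from Theorem 1. For the bound we use the interpretation of this norm as an area [14]. Plancherel's theorem on vertical lines gives
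$$\pi\|T\|_{HS}^2=\iint_{\operatorname{Re}s>0}\|T'(s)\|_F^2\,dA(s).$$
Write $T=G\circ P$ with $G(\zeta)=\zeta C_1(I+\zeta L)^{-1}C_2$. By stability, $f$ and $g$ have no common root in $\operatorname{Re}s\ge0$. So for $\zeta$ outside the null set $P(j\mathbf R)\cup\{0\}$, the equation $P(s)=\zeta$ has exactly $\nu(f-g/\zeta)$ solutions in $\operatorname{Re}s>0$. The change of variables $\zeta=P(s)$ gives
$$\pi\|T\|_{HS}^2=\iint_{\mathbf C}\|G'(\zeta)\|_F^2\;\nu(f-g/\zeta)\,dA(\zeta).$$
(If $g=0$, both sides vanish.) The weight does not depend on the plant, so (2) completes the proof. ∎

For the systems (6), the $H_2$ norm has neither the corner property nor a Kharitonov bound independent of $m$.

**Example 2.** Let $P=1/(as^2+s)$ with $a>0$, and let $L$ be diagonal with entries $z_k>0$. Choose $C_1,C_2$ so that $T=\sum_kc_k/(as^2+s+z_k)$ with real $c_k$. By residues,
$$\|T\|_2^2=\sum_{k,l}\frac{2c_kc_l}{a(z_k-z_l)^2+2(z_k+z_l)} .$$
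Take $m=2N$ and, for $k=1,\dots,N$,
$$z_k=1+k\delta^2,\qquad z_{N+k}=z_k+\delta,\qquad c_k=-c_{N+k}=1/N .$$
Let $a\in[1,\delta^{-5}]$. As $\delta\to0$, the values of $\|T\|_2^2$ at $a=1,\ \delta^{-3},\ \delta^{-5}$ tend to $0,\ 1,\ 1/N$. An interior plant is thus worse than the worst corner by a factor approaching $m/2$.

## 4 Some Applications

Consider the uncertain equation $f(d/dt)y=u+d$, where $f\in K_f$ and $d$ is unit white noise. Let $x=(y,\dot y,\dots,y^{(n-1)})^T$, and apply the real state feedback $u=-\varkappa^Tx$. Identify a vector $c\in\mathbf R^n$ with the polynomial $c(s)=\sum_{i<n}c_is^i$. The closed-loop polynomial is $f+\varkappa$. When it is Hurwitz, let $\Sigma(f,\varkappa)$ be the stationary covariance of $x$.

**Corollary 1.** If the four polynomials $f_{ik}+\varkappa$ are Hurwitz, then for every $f\in K_f$,
$$\Sigma(f,\varkappa)\preceq\sum_{i,k=1}^2\Sigma(f_{ik},\varkappa).$$

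Proof: By Theorem 1, all of $K_f+\varkappa$ is Hurwitz. For each $c$ we have $c^T\Sigma(f,\varkappa)c=\|c/(f+\varkappa)\|_2^2$. Apply Lemma 4 twice, with $h=c$ and $t=\mu=0$. ∎

Four Lyapunov equations therefore bound the variance of every linear function of the state over the whole family.

The corollary also gives a design guarantee. For $Q\succeq0$, let $W(f,\varkappa)=\operatorname{tr}[(Q+\varkappa\varkappa^T)\Sigma(f,\varkappa)]$ be the linear-quadratic cost, with $W=\infty$ for an unstable loop. If $\varkappa^*$ minimizes $\sum_{i,k}W(f_{ik},\varkappa)$, then for every gain $\varkappa$,
$$\sup_{f\in K_f}W(f,\varkappa^*)\le\sum_{i,k}W(f_{ik},\varkappa^*)\le\sum_{i,k}W(f_{ik},\varkappa)\le4\sup_{f\in K_f}W(f,\varkappa).$$
An optimal static gain for four plants is thus within a factor of four of the minimax static gain for the entire family.

## 5 Robust Complementary Sensitivity Functions

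We return to (1). For $L=1$, the function $T=g/(f+g)$ is the complementary sensitivity. Let
$$V_{12}=\{(i_1k_1i_2k_2)\in V_{16}:\ i_1=i_2\ \text{ or }\ k_1=k_2\}.$$
These are the twelve plants used in [4] for the $H_\infty$ norm of the sensitivity $S=1-T$.

**Theorem 4.** Let $L$ be Hermitian and positive semidefinite, for instance $L=1$. Suppose that the four networks with $i_1=i_2$ and $k_1=k_2$ are stable. Then the whole family is stable and
$$\|T\|_2^2\le\sum_{\sigma\in V_{12}}\|T_\sigma\|_2^2 .$$

Proof: It suffices to treat one eigenvalue $z\ge0$. By Lemma 1, $f^e+zg^e$ is between the polynomials $f_i^e+zg_i^e$, $i=1,2$. The same is true of the odd parts. Two applications of Lemma 2 give stability.

On the imaginary axis $|g|^2=|g^e|^2+|g^o|^2$. Hence $\|g/(f+zg)\|_2^2=N^e+N^o$, where
$$N^e=\|g^e/(f+zg)\|_2^2,\qquad N^o=\|g^o/(f+zg)\|_2^2 .$$
The quantity $N^e$ depends on the odd parts only through $\xi=(f^o+zg^o)/j$. One application of Lemma 4, with $t=\mu=0$, replaces both odd parts by extremes with $k_1=k_2$. Two further applications replace $f^e$ and $g^e$. Thus $N^e\le\sum_{k_1=k_2}N^e_\sigma$. In the same way $N^o\le\sum_{i_1=i_2}N^o_\sigma$. Both index sets lie in $V_{12}$, so adding the inequalities proves the theorem. ∎

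We now ask whether other test plants could do better. A point of $[0,1]^{2n+1}$ selects one plant from every interval family of order $n$, by giving the relative position of each coefficient in its interval. A *test set* $\Theta$ is a finite nonempty subset of this cube, and its points need not be corners. For a given $L$, let $\mathcal R(\Theta)$ be the least constant such that
$$\max_{\text{family}}\|T\|_2^2\le\mathcal R(\Theta)\max_{\Theta}\|T\|_2^2$$
for all robustly stable families of order $n$. If there is no such constant, put $\mathcal R(\Theta)=\infty$.

The following lemma builds plants with many independent resonances.

**Lemma 5.** Let $8M\le n$. For $k=1,\dots,M$, let $\zeta_k=\alpha_k+j\beta_k\ne0$, and let $(x_k,y_k,u_k,v_k)$ range over a compact box on which both numbers
$$D_k^\pm=\alpha_k(u_k\pm x_k)+\beta_k(v_k\pm y_k)$$
are positive. For every $\varepsilon>0$ there are $\eta>0$ and an interval family of order $n$ with these properties.

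1. The only uncertain coefficients are $b_{8k-4},b_{8k-3},a_{8k-4},a_{8k-3}$. They are increasing affine functions of $x_k,y_k,u_k,v_k$ respectively.
2. All the polynomials $f\pm g$ are Hurwitz.
3. With errors less than $\varepsilon$ throughout the family,
$$\frac1\eta\Big\|\frac g{f\pm g}\Big\|_2^2\approx\sum_{k=1}^M\frac{x_k^2+y_k^2}{D_k^\pm},\qquad \Big\|\frac g{f+g}\Big\|_\infty\approx\max_k\frac{|\zeta_k|\sqrt{x_k^2+y_k^2}}{D_k^+}.$$

Proof: Put $U_k(s)=(1+s^2)(1+\tau_ks)^6$. Choose $\tau_k>0$ so that $U_k'(j)=2j(1+j\tau_k)^6$ is a positive multiple of $\zeta_k$. With $\omega_k=\Lambda^k$, let
$$F(s)=(1+s/\Lambda^{M+1})^{n-8M}\prod_{k=1}^MU_k(s/\omega_k).$$
As $\Lambda\to\infty$, we have $F'(j\omega_k)=c_k(\zeta_k+o(1))$, where $c_k$ is a positive constant times $\Lambda^{4k^2-5k}$. Define
$$Y_{x,y}(s)=\sum_{k=1}^Mc_k\,(s/\omega_k)^{8k-4}(x_k+y_ks/\omega_k).$$
At $s=j\omega_l$, the two monomials of the $k$-th summand, divided by $c_l$, are $O(\Lambda^{-4d^2+d})$ and $O(\Lambda^{-4d^2+2d})$, where $d=l-k$. Both tend to zero when $d\ne0$. Hence, uniformly on the boxes,
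$$\frac{Y_{x,y}(j\omega_k)}{F'(j\omega_k)}\to\frac{x_k+jy_k}{\zeta_k},\qquad \delta_k^\pm:=\operatorname{Re}\frac{Y_{u\pm x,\,v\pm y}(j\omega_k)}{F'(j\omega_k)}\to\frac{D_k^\pm}{|\zeta_k|^2}.\tag{7}$$

Fix a large $\Lambda$ and set $g=\eta Y_{x,y}$, $f=F+\eta Y_{u,v}$. Property 1 is clear. Let $\eta\to0$. The simple root $j\omega_k$ of $F$ moves to a root $s_k$ of $f\pm g$ with $\operatorname{Re}s_k=-\eta\delta_k^\pm+O(\eta^2)$. The roots other than the $s_k$ and $\bar s_k$ stay near the negative real roots of $F$. This gives property 2.

The residue of $g/(f\pm g)$ at $s_k$ is $e_k=\eta Y_{x,y}(j\omega_k)/F'(j\omega_k)+O(\eta^2)$. After the fractions $e_k/(s-s_k)$ and $\bar e_k/(s-\bar s_k)$ are removed, the remainder is $O(\eta)$ in both norms. Each fraction has squared $H_2$ norm $|e_k|^2/(2|\operatorname{Re}s_k|)$ and peak value $|e_k|/|\operatorname{Re}s_k|$. It is $O(\eta)$ outside a fixed neighborhood of its pole, and its inner products with the other fractions are $O(\eta^2)$. Property 3 now follows from (7), by taking first $\Lambda$ large and then $\eta$ small. ∎

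**Theorem 5.** Let either $L=1$ and $c=12$, or $L=\operatorname{diag}(1,-1)$ and $c=16$. Let $n\ge8$.

(a) $\mathcal R(V_c)\le c$, with equality if $n\ge8c$.

(b) If $|\Theta|<c$, then $\mathcal R(\Theta)=\infty$.

(c) Every test set satisfies
$$\frac1{\mathcal R(\Theta)}\le\frac1c+\sqrt{\frac{\ln|\Theta|}{2\lfloor n/8\rfloor}} .$$

Proof: We first describe two choices of the data for one index $k$ in Lemma 5. Let $(\theta_x,\theta_y,\theta_u,\theta_v)\in[0,1]^4$ be relative coordinates in the box, and let $K\ge2$.

*Model I.* Take $\alpha=\beta=1$ and
$$x=K\theta_x-K^2,\quad y=K\theta_y,\quad u=K\theta_u+K^2+1,\quad v=K\theta_v .$$
Then $D^+=1+K(\theta_x+\theta_y+\theta_u+\theta_v)$ and $D^-\ge K$.

*Model II.* Take $\alpha=K^{-3}$, $\beta=1$ and
$$x=K^2\theta_x,\quad y=K(\theta_y-1),\quad u=K^4\theta_u,\quad v=K\theta_v+K+1 .$$
Then $D^+=1+\theta_x/K+K(\theta_y+\theta_u+\theta_v)$ and $D^-\ge K$.

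Let $K\to\infty$. In both models $K^{-4}(x^2+y^2)/D^-\to0$. In Model I, $K^{-4}(x^2+y^2)/D^+$ tends pointwise to the indicator of the origin. In Model II it tends to $\theta_x^2$ on the edge $\theta_y=\theta_u=\theta_v=0$, and to zero elsewhere.

We may change the signs of $(x,u,\alpha)$, change the signs of $(y,v,\beta)$, or exchange these triples. None of these operations alters $D^\pm$. From Model I they produce the indicators of the four corners with $\theta_x=\theta_u$ and $\theta_y=\theta_v$. From Model II they produce eight functions. Each is positive exactly on an edge that leaves one of these corners in the direction $\theta_x$ or $\theta_y$, with that corner removed.

When $L=\operatorname{diag}(1,-1)$, the cost is the sum of the terms with $D^+$ and $D^-$. We may then also change the signs of $(x,y)$, which exchanges the two terms. From Model I this produces the indicators of the four corners with $\theta_x\ne\theta_u$ and $\theta_y\ne\theta_v$.

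In either case we have $c$ models. Their limiting costs take values in $[0,1]$, attain the value $1$, and are positive on pairwise disjoint sets $Z_1,\dots,Z_c\subset[0,1]^4$.

Let $8M\le n$, and assign a model $i_k$ to each $k\le M$. For $\theta\in\Theta$, let $\theta^{(k)}$ consist of the coordinates belonging to $b_{8k-4},b_{8k-3},a_{8k-4},a_{8k-3}$. Apply Lemma 5, let $\varepsilon\to0$, and then let $K\to\infty$. Some corner of the family has limiting cost $M$, so
$$\frac1{\mathcal R(\Theta)}\le\max_{\theta\in\Theta}\frac1M\,\#\{k:\ \theta^{(k)}\in Z_{i_k}\}.\tag{8}$$

(a) The upper bounds follow from Theorems 4 and 2. For equality take $M=c$ and $i_k=k$. For a Kharitonov plant, $\theta^{(k)}$ does not depend on $k$, so the count in (8) is at most one.

(b) Take $M=1$. Some $Z_i$ contains none of the points $\theta^{(1)}$, and for that model the right side of (8) is zero.

(c) Take $M=\lfloor n/8\rfloor$, and choose the $i_k$ independently and uniformly. For fixed $\theta$, the events $\theta^{(k)}\in Z_{i_k}$ are independent and have probability at most $1/c$. By Hoeffding's inequality [15], their relative frequency exceeds $1/c+\delta$ with probability at most $e^{-2M\delta^2}$. If $|\Theta|e^{-2M\delta^2}<1$, some assignment therefore makes the right side of (8) at most $1/c+\delta$. Taking the infimum over such $\delta>0$ completes the proof. ∎

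Remark. The same models show that the number twelve in Wang's $H_\infty$ theorem cannot be lowered for $n\ge8$. Take $M=1$. By Lemma 5 and $S=1-T$, the limit of $K^{-2}\|S\|_\infty$ in the $i$-th model is positive exactly on $Z_i$. Any eleven test plants miss one of these twelve sets, so they do not determine the worst sensitivity peak even up to a constant factor.

## 6 Conclusions

For networks of identical strictly proper interval plants with constant coupling, the sixteen Kharitonov plants give additive bounds that are independent of the order and of the size of the network. These bounds cover the number of unstable roots and the squared Hilbert–Schmidt–Hankel norm for every coupling matrix. For the networks (1) with normal coupling, they also cover the risk-sensitive and $H_2$ costs. For the squared $H_2$ norm under unity feedback, twelve plants are sufficient and, from order eight on, necessary. Improving on the factor twelve by a fixed amount requires an exponentially large test set. General dynamic compensators, and algorithms that choose their test plants from the interval data, are not treated here.
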